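# A short proof of the nonasymptotic bound on the mean square error of MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the inequality of Łatuszyński, Miasojedow and Niemiro for the mean square error of MCMC estimators under a one step small set condition. A telescoping identity writes the error as a fixed number of orthogonal terms plus a boundary term. The same identity supplies the Kac formula that centres these terms, and the remaining task is to count regenerations. Beyond the split chain construction, no result of Markov chain theory, renewal theory or sequential analysis is invoked. The bound obtained is slightly smaller than the original. An example shows that the coefficient of its renewal correction is optimal.

## 1. Introduction

Consider a Markov chain $(X_i)$ on a Polish space $\mathcal X$, with transition kernel $P$ and invariant probability $\pi$. For a Borel function $f$ with $\pi(|f|)<\infty$, the MCMC estimator of $\theta:=\pi(f)$ is
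$$\hat\theta_n:=\frac1n\sum_{i=0}^{n-1}f(X_i).$$
The main result of Łatuszyński, Miasojedow and Niemiro [9, Theorem 3.1] bounds its root mean square error for every $n$ and every initial distribution. The leading term is $\sigma_{\rm as}/\sqrt n$, with the variance of the central limit theorem. The function may be unbounded, and neither reversibility, aperiodicity nor a rate of convergence is assumed.

Our purpose is to prove this theorem by simpler means. We index the regenerative blocks by the *time at which they start*, instead of by their order. The main part of the error is then a sum of exactly $n-1$ orthogonal variables, and the Markov property is needed only at deterministic times. The computable bounds that [9] derives under drift conditions use the theorem only through its statement, so they follow as before.

Section 2 recalls the split chain. Section 3 contains the theorem and its whole proof. Section 4 gives an example on sharpness, which the proof does not use.

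### 1.1. Related proofs

The only earlier proof known to us is that of [9], which builds on the same authors' work on regenerative estimators [7, 8]. It conditions on the first regeneration and studies a random number of i.i.d. blocks, using five imported results. The Kac theorem centres the blocks. Wald's second identity reduces the variance to the mean number of blocks, and Wald's first identity turns that number into a mean overshoot. Lorden's inequality [10] bounds the overshoot through the second moment of the block length. Finally, a formula for squared block sums [9, Lemma 7.1] converts this moment into the stationary mean of the regeneration time.

Short proofs of Lorden's inequality were found by Carlsson and Nerman [2] and by Chang [3]. Substituting either into [9] leaves the other four ingredients in place. The argument below has no optional stopping, no overshoot and no second moment of the block length, and it needs no preliminary reduction to a regenerative start.

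Several of its ideas are borrowed. Separating complete blocks from two boundary pieces is as in [9]. The telescoping identity is a pathwise version of the regenerative solution of Poisson's equation (see [4, 5]), in the spirit of Gordin's decomposition [6]. Orthogonality is also the mechanism behind Wald's second identity, and deriving Kac's formula from stationarity is classical. The averaging over two independent stationary delays in the last step is due to Carlsson and Nerman [2]. We apply it directly to the split chain, where it yields the required constant with no conversion.

## 2. The split chain and notation

As in [9], the kernel $P$ is $\pi$-irreducible and Harris recurrent, and satisfies the following condition.

**Assumption 2.1 (Small set).** For some Borel set $J$ with $\pi(J)>0$, some $\beta>0$ and some probability measure $\nu$,
$$P(x,\cdot)\ge\beta\,\mathbb I(x\in J)\,\nu(\cdot),\qquad x\in\mathcal X.$$

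The split chain $(X_i,\Gamma_i)_{i\geq 0}$ of [1, 11] is generated as follows. Given the past and $X_i=x$, set $\Gamma_i=1$ with probability $\beta\mathbb I(x\in J)$, and $\Gamma_i=0$ otherwise. If $\Gamma_i=1$, draw $X_{i+1}$ from $\nu$. If not, draw it from the normalization of $P(x,\cdot)-\beta\mathbb I(x\in J)\nu(\cdot)$. We write $\mathbb P_\xi$ and $\mathbb E_\xi$ when $X_0\sim\xi$. Under $\mathbb P_\pi$ the split chain is stationary, and
$$p:=\mathbb E_\pi\Gamma_i=\beta\pi(J)>0.$$
With $\mathcal F_i:=\sigma(X_j,\Gamma_j:j<i)$, the construction gives, for each fixed $i\ge1$:

> **(R)** On $\{\Gamma_{i-1}=1\}$, the conditional law of $(X_{i+j},\Gamma_{i+j})_{j\ge0}$ given $\mathcal F_i$ is $\mathbb P_\nu$.

The times $i\ge1$ with $\Gamma_{i-1}=1$ are the regeneration times $T=T_1<T_2<\cdots$. By Harris recurrence there are almost surely infinitely many. Put
$$R(n):=\min\{r\ge1:T_r>n\},\qquad \Xi(g):=\sum_{i=0}^{T-1}g(X_i),\qquad \bar f:=f-\pi(f).$$

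## 3. The general MSE inequality

The constants of [9] are
$$\sigma_{\rm as}^2:=\frac{\mathbb E_\nu\,\Xi(\bar f)^2}{\mathbb E_\nu T},\qquad C_0:=\mathbb E_\pi T-\frac12,$$
$$C_1:=\sqrt{\mathbb E_\xi\,\Xi(|\bar f|)^2},\qquad C_2:=\sqrt{\mathbb E_\xi\Biggl(\mathbb I(T<n)\sum_{i=n}^{T_{R(n)}-1}|\bar f|(X_i)\Biggr)^2}.$$

**Theorem 3.1.** *Under Assumption 2.1, for every initial distribution $\xi$ and every $n\ge1$,*
$$\sqrt{\mathbb E_\xi(\hat\theta_n-\theta)^2}\le\frac{\sigma_{\rm as}\sqrt{n+2C_0-2}+C_1+C_2}{n}.\tag{3.1}$$
*In particular,*
$$\sqrt{\mathbb E_\xi(\hat\theta_n-\theta)^2}\le\frac{\sigma_{\rm as}}{\sqrt n}\Bigl(1+\frac{C_0}{n}\Bigr)+\frac{C_1}{n}+\frac{C_2}{n}.\tag{3.2}$$

**Remark 3.2.** Inequality (3.2) is Theorem 3.1 of [9]. It follows from (3.1) because $n+2C_0\le n(1+C_0/n)^2$.

**Remark 3.3.** The main term in [9] includes a block starting exactly at time $n$, and the estimate of the boundary terms there overlooks that block on the event $\{T=n\}$. We leave it out of the main term, which also settles this minor point.

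**Proof of Theorem 3.1.** Let
$$Y_i(g):=\sum_{j=i}^{T_{R(i)}-1}g(X_j),\qquad i\ge0.$$
This sum runs from $i$ to the first $j\ge i$ with $\Gamma_j=1$. Hence $Y_0(g)=\Xi(g)$ and $Y_i(g)=g(X_i)+(1-\Gamma_i)Y_{i+1}(g)$, that is,
$$g(X_i)=Y_i(g)-Y_{i+1}(g)+\Gamma_iY_{i+1}(g).\tag{3.3}$$

*Step 1: summing the identity.* Write $Y_i:=Y_i(\bar f)$ and
$$S:=n(\hat\theta_n-\theta),\qquad W_i:=\Gamma_{i-1}Y_i,\qquad Z:=\sum_{i=1}^{n-1}W_i.$$
Summing (3.3) over $0\le i<n$ gives
$$S-Z=Y_0-(1-\Gamma_{n-1})Y_n.$$
We use this on $\{T<n\}$. On $\{T\ge n\}$ we simply have $Z=0$ and $|S|\le\Xi(|\bar f|)$. In both cases
$$|S-Z|\le\Xi(|\bar f|)+\mathbb I(T<n)\,Y_n(|\bar f|),$$
so $\sqrt{\mathbb E_\xi S^2}\le\sqrt{\mathbb E_\xi Z^2}+C_1+C_2$. It therefore suffices to prove
$$\mathbb E_\xi Z^2\le\sigma_{\rm as}^2\,(n+2C_0-2),\tag{3.4}$$
and for this we may assume $\sigma_{\rm as}<\infty$.

*Step 2: integrating the identity.* Let $g\ge0$ with $\pi(g)<\infty$. Under $\mathbb P_\pi$ the variables $Y_0(g)$ and $Y_1(g)$ have the same law, so $(Y_0(g)\wedge M)-(Y_1(g)\wedge M)$ has mean zero. As $M\uparrow\infty$, its positive and negative parts increase to those of $Y_0(g)-Y_1(g)$. The latter two parts thus have equal means, which are finite since $Y_0(g)-Y_1(g)\le g(X_0)$. Now (3.3) and (R) give Kac's formula
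$$\pi(g)=\mathbb E_\pi\bigl[\Gamma_0Y_1(g)\bigr]=p\,\mathbb E_\nu\Xi(g).$$
Taking $g=1$ and $g=\bar f^{\pm}$, we obtain $\mathbb E_\nu T=1/p$ and $\mathbb E_\nu\Xi(\bar f)=0$.

*Step 3: orthogonality.* By (R),
$$\mathbb E_\xi W_i^2=\mathbb E_\xi\Gamma_{i-1}\cdot\mathbb E_\nu\Xi(\bar f)^2=\frac{\sigma_{\rm as}^2}{p}\,\mathbb E_\xi\Gamma_{i-1}<\infty.$$
Let $1\le i<j$. If $\Gamma_{j-1}=1$, the sum $Y_i$ ends no later than $j-1$. Thus $W_i\Gamma_{j-1}$ is $\mathcal F_j$-measurable, and (R) gives
$$\mathbb E_\xi W_iW_j=\mathbb E_\xi[W_i\Gamma_{j-1}]\cdot\mathbb E_\nu\Xi(\bar f)=0.$$
For integers $a,b$, let $N[a,b)$ count the indices $i\ge0$ with $a\le i<b$ and $\Gamma_i=1$. We have shown that
$$\mathbb E_\xi Z^2=\frac{\sigma_{\rm as}^2}{p}\,\mathbb E_\xi N[0,n-1).\tag{3.5}$$

*Step 4: counting.* The function $U(t):=\mathbb E_\pi(N[0,t)\mid\Gamma_0=1)$ is nondecreasing on $\mathbb Z$ and vanishes for $t\le0$. Let $F_a$ be the least $i\ge\max(a,0)$ with $\Gamma_i=1$. On the event $\{F_a=i\}\in\mathcal F_{i+1}$ we have $N[a,b)=N[i,b)$, whose conditional mean is $U(b-i)$ by (R). Hence, for every initial law and all integers $a,b$,
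$$\mathbb E_\xi N[a,b)=\mathbb E_\xi U(b-F_a)\le U(b-a).\tag{3.6}$$
Let $D,D'$ be independent, each distributed as $F_0=T-1$ under $\mathbb P_\pi$, so that $\mathbb ED=C_0-\frac12$. The equality in (3.6), with $\xi=\pi$ and $a=0$, reads
$$\mathbb E\,U(b-D)=pb,\qquad b\ge0.\tag{3.7}$$
Let $t\ge0$. For every integer $k$, including $k<0$ and $k>t$, we have $[0,t)\subseteq[0,k)\cup[k,t)$. So (3.6) gives $\mathbb E_\xi N[0,t)\le U(k)+U(t-k)$. Average this over $k=D'-D$, and apply (3.7) given $D'$ in the first term and given $D$ in the second:
$$\begin{aligned}\mathbb E_\xi N[0,t)&\le\mathbb E\,U(D'-D)+\mathbb E\,U(t+D-D')\\&=p\,\mathbb ED'+p\,(t+\mathbb ED)=p\,(t+2C_0-1).\end{aligned}$$
With $t=n-1$, this and (3.5) prove (3.4). $\square$

## 4. An example with rare long blocks

For $\xi=\pi$, Step 4 is unnecessary, since (3.5) already gives $\mathbb E_\pi Z^2=(n-1)\sigma_{\rm as}^2$. For a general start, the correction produced by that step cannot be reduced, even at the price of larger boundary terms.

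**Proposition 4.1.** *Suppose that, for absolute constants $c,A\ge0$, inequality (3.2) always holds with $C_0$ replaced by $cC_0$ and $C_1,C_2$ replaced by $AC_1,AC_2$. Then $c\ge1$.*

**Proof.** Fix $\varepsilon\in(0,1)$ and an integer $k\ge1$, and put $r:=(1-\varepsilon)/\varepsilon$. Take
$$\mathcal X=\{-1,1,w_1,\dots,w_L\},\quad J=\{-1,1,w_L\},\quad\beta=1,\quad \nu(\pm1)=\frac{1-\varepsilon}2,\quad\nu(w_1)=\varepsilon.$$
From $J$ the chain moves according to $\nu$, and from $w_j$ with $j<L$ it moves to $w_{j+1}$. Let $\xi=\nu$, $f(\pm1)=\pm1$ and $f(w_j)=0$. A block is either short, consisting of one fair sign, or long, consisting of $L$ zeros. Thus $\theta=0$, $C_1,C_2\le1$, and with $m:=1-\varepsilon+\varepsilon L$,
$$\sigma_{\rm as}^2=\frac{1-\varepsilon}{m},\qquad\mathbb E_\pi T=\frac{1-\varepsilon+\varepsilon L(L+1)/2}{m}.$$
Choose $n=kL+\lfloor\sqrt L\rfloor$ and let $L\to\infty$. Then $n\sigma_{\rm as}^2\to kr$ and $C_0/n\to1/(2k)$.

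Since the signs are independent, $\mathbb E_\nu(n\hat\theta_n)^2$ is the mean number of short blocks before time $n$. Let $G$ be the number of short blocks preceding the $(k+1)$st long block. Its law does not depend on $L$, and $\mathbb EG=(k+1)r$. The number of short blocks before time $n$ is at most $G$, with equality when $G\le\sqrt L$. By dominated convergence, $\mathbb E_\nu(n\hat\theta_n)^2\to(k+1)r$. The supposed inequality, multiplied by $n$, therefore gives
$$\sqrt{(k+1)r}\le\sqrt{kr}\,\Bigl(1+\frac c{2k}\Bigr)+2A.$$
Dividing by $\sqrt{kr}$ and letting $\varepsilon\to0$, we find $c\ge2k\bigl(\sqrt{1+1/k}-1\bigr)$. The right side tends to $1$ as $k\to\infty$. $\square$
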